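# A Short Proof of the 2-Approximation for Unrooted Budgeted Prize-Collecting Tours and Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a graph with nonnegative edge costs and vertex weights, we seek a tour or a tree of maximum weight whose cost stays within a budget. Paul, Freund, Ferber, Shmoys, and Williamson stated a 2-approximation guarantee for the rooted and unrooted forms of these problems. Their erratum shows that their algorithm has no finite guarantee in the rooted form, and that the unrooted guarantee stands. We give a short, self-contained proof of the corrected result: unrooted tours and unrooted trees both admit a deterministic polynomial-time 2-approximation. The proof treats primal-dual growth as a sequence of three elementary operations on a graph and undoes them one at a time. It also yields Garg's 2-approximation for $k$-MST. We prove no guarantee for the rooted budgeted problems.

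*Key words:* approximation algorithms, traveling salesman problem, prize-collecting problems, local ratio

---

## 1. Introduction

Let $G=(V,E)$ be a loopless undirected graph with rational edge costs $c_e\ge 0$ and vertex weights $p_v\ge 0$, and let $D\ge 0$ be a rational budget. A *tour* is a closed walk, possibly consisting of one vertex. Its cost counts every traversal of an edge, and its weight counts each visited vertex once. The **budgeted prize-collecting traveling salesman problem** asks for a tour of maximum weight and cost at most $D$. The **budgeted prize-collecting minimum spanning tree problem** asks the same for a tree. In the *rooted* forms, the solution must contain a prescribed vertex.

Paul et al. [12] proposed a parameterized primal-dual algorithm and stated a guarantee of 2 for all of these problems. Their erratum [13] shows that the rooted guarantee, which is the form stated as Theorem 3 in [12], is false for that algorithm. Section 8 gives a small example. The guarantee remains true without a root.

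In this paper we prove the unrooted result in full: for tours and trees, with arbitrary nonnegative weights, with ratio exactly 2, and without exceeding the budget. We use a variant of their algorithm. We do not recover the rooted claim.

The proof in [12] compares two entire executions at infinitesimally different parameters. It then describes the paths of neutral sets by which the outputs differ, selects part of such a path with a recursive pick routine, and bounds the result by partitioning sums of dual variables over a laminar family. We replace these steps with two local observations.

- Two operations that are available at the same moment can be reconciled with at most one further operation on each side (Lemma 3).
- If a tree can pay for itself and for one more edge, this property survives when an operation is undone (Lemma 4).

Tours, trees, and weights are all covered by the same argument.

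**Literature Review.** The growth process and the degree count behind its analysis are due to Goemans and Williamson [8]. Johnson, Minkoff, and Phillips [10] introduced the unrooted variant. Searching for a threshold parameter and interpolating across a tie goes back to Garg's 2-approximation for $k$-MST [6]. The outline of Section 4, with an upper bound, a lower bound, and a recursion on subgraphs, is that of Paul et al. [12]. So is the use of a tree that is one edge short of exceeding the budget.

The closest earlier simplification is by Breen, Mirka, Wang, and Williamson [3], who rework Garg's proof with the tools of [12]. Their *kernel* is essentially the tree that our subroutine outputs. Their proof retains the infinitesimal comparison, the pick routine, and the laminar accounting. Gholami et al. [7] recently obtained a ratio below 2 for $k$-MST. One ingredient of their much longer proof interpolates between two executions by changing one edge or one pruning decision at a time.

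Subtracting from the input instead of recording dual variables is the local-ratio view of primal-dual algorithms [2]. Gutner [9] applied it to prize-collecting Steiner trees, and Dezfuli et al. [5] use a subtract-and-contract recursion for prize-collecting walks. Lemma 3 follows the pattern of Newman's diamond lemma [11]. Our contribution is to carry out the tie-breaking and the fitting to the budget in this local form.

For rooted tours, Chekuri, Korula, and Pál [4] give a $(2+\epsilon)$-approximation. Alimi [1] cites a 2026 manuscript titled *Breaking the factor 2 for orienteering via an LMP approximation for prize-collecting TSP*. We have not seen it, and it may give the rooted tour guarantee by other methods. Our proof relies on none of the results above.

Section 2 reduces both problems to one, and Section 3 defines the subroutine. Section 4 derives the main theorem from two bounds, which are proved in Sections 5–7. Section 8 discusses quotas and roots.

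## 2. A Common Formulation

We write $c(H)$ and $p(H)$ for the cost and weight of a subgraph or tour $H$, and we count the empty graph as a tree. It suffices to solve the following problem.

> **(P)** Given $B\ge 0$, find a tree $T$ with $c(T)\le B$ such that $p(T)\ge \frac12 p(W)$ for every tour $W$ with $c(W)\le 2B$.

For the tour problem, take $B=D/2$ and walk around $T$, using each edge twice. For the tree problem, take $B=D$ and let $W$ be a walk around an optimal tree.

We may assume that $G$ is connected, by treating its components separately, and that $c$ and $p$ are integral, by scaling. Let $n=|V|$.

## 3. Primal-Dual Subroutine

**Definition 1.** A *state* is a connected loopless multigraph in which each edge has a *length* $\ell_e\ge0$ and each vertex has a *potential* $\pi_v\ge 0$. Each vertex is *active* or *inactive*, and inactive vertices have potential zero. A state is *final* if it has only one vertex or has no active vertex.

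For $\lambda\ge0$, the initial state $G_\lambda$ is $G$ with $\ell=c$, $\pi=\lambda p$, and all vertices active. Let $a_e\in\{0,1,2\}$ be the number of active ends of an edge $e$. There are three operations.

- **Deactivate** an active vertex of potential zero.
- **Contract** an edge $xy$ of length zero, and delete the resulting loops. The new vertex has potential $\pi_x+\pi_y$, and it is active if and only if $x$ or $y$ was.
- **Grow.** Let $\delta$ be the least of the numbers $\pi_v/2$ for active $v$ and $\ell_e/a_e$ for $a_e>0$. Subtract $2\delta$ from the potential of each active vertex, and $a_e\delta$ from the length of each edge $e$. This operation is available only if the state is not final and $\delta>0$.

A *run* is a sequence of operations that starts at $G_\lambda$ and ends in a final state, not necessarily the first one it reaches. Its *residue* $\rho\ge 0$ is the total potential of its last state.

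Every nonfinal state has an available operation. A sequence of operations has at most $n-1$ contractions and at most $n$ deactivations, and it never has two consecutive growth steps. It therefore has at most $4n$ operations, and it can always be completed to a run.

To obtain a tree, we read a run backwards.

**Definition 2.** Let $H$ be a connected or empty subgraph of the state after an operation. Its *lift* to the state before the operation is $H$ itself, unless the operation contracts an edge $f=xy$ into a vertex $z$ of $H$. In that case we keep the edges of $H$ and replace $z$ by those of $x,y$ that are active or are an end of an edge of $H$. If both are retained, we add $f$.

A lift is again connected or empty, and lifting preserves inclusion. Lifting across a contraction or a deactivation changes neither $\ell(H)$ nor $\pi(H)$. We also record the following consequence of the definition.

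> $(*)$ Suppose that $x$ is inactive and is retained. If $f$ is in the lift, then $x$ has degree at least 2 there. Otherwise $z$ is inactive, and $x$ inherits all edges of $H$ at $z$.

The active vertices of the last state of a run form a tree with at most one vertex. Lifting it repeatedly gives the *tree of the run* in each earlier state. The tree in $G_\lambda$ is the *output*. Call a tree *pruned* if each of its inactive vertices has degree at least 2.

**Lemma 1.** *In every state of a run with residue $\rho$, the tree $T$ of the run is a pruned tree with $\pi(T)-\ell(T)\ge\rho$.*

*Proof.* This holds in the last state, and we proceed backwards. We may assume that $T$ is nonempty. Each vertex of $T$ is active or has an incident edge, so the lift is a nonempty tree. It is pruned by $(*)$.

Only growth changes $\pi(T)-\ell(T)$. If $T$ has $k$ active and $j$ inactive vertices, then its active vertices have total degree at most $2(k+j-1)-2j=2k-2$. Undoing a growth step therefore adds $2k\delta$ to $\pi(T)$ and at most $(2k-2)\delta$ to $\ell(T)$. □

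## 4. Main Result

Suppose that $n\ge2$. Given a run, consider its last state with at least two vertices. The vertices of this state partition $V$ into at least two sets, each inducing a connected subgraph of $G$. We call these sets the *parts* of the run.

Section 5 proves an upper bound on the weight of a tour.

**Theorem 1.** *Consider a run from $G_\lambda$ with residue $\rho$. Every tour $W$ that is not contained in one of its parts satisfies*
$$\lambda p(W)\le c(W)+\rho .$$

Sections 6 and 7 prove the corresponding lower bound.

**Theorem 2.** *In polynomial time we can find a tree $T$ with $c(T)\le B$ such that either $p(T)=p(V)$, or*
$$\lambda p(T)>B+\rho$$
*for some $\lambda\ge 0$ and some run from $G_\lambda$ with residue $\rho$. In the second case we also find the run.*

**Algorithm 1.**

1. If $G$ has one vertex, return it.
2. Compute the tree $T$ of Theorem 2. If $p(T)=p(V)$, return it.
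3. Otherwise, recurse with budget $B$ on $G[S]$ for every part $S$ of the accompanying run. Return the heaviest among $T$ and the trees so obtained.

**Theorem 3.** *Algorithm 1 solves (P) in polynomial time. Hence the unrooted budgeted prize-collecting traveling salesman and minimum spanning tree problems, with nonnegative vertex weights, have deterministic polynomial-time 2-approximation algorithms.*

*Proof.* Each call that recurses partitions its vertices into at least two parts, so there are at most $2n-1$ calls. Every returned tree costs at most $B$.

Let $W$ be a tour with $c(W)\le 2B$. The guarantee is immediate if the algorithm stops in step 1 or 2. If $W$ lies in one part, it follows by induction on $n$. Otherwise, Theorems 1 and 2 and the fact that $\rho\ge0$ give
$$\lambda p(W)\le 2B+\rho\le 2(B+\rho)<2\lambda p(T).$$
Thus $\lambda>0$ and $p(W)<2p(T)$. □

## 5. Upper Bound

*Proof of Theorem 1.* Follow the image of $W$ through the run, discarding edges as they are contracted or deleted. The image is always a closed walk. We claim that $\pi(W)-\ell(W)$ never decreases, where vertices are counted once and edges with multiplicity.

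A deactivation changes neither term. A contraction cannot decrease $\pi(W)$ or increase $\ell(W)$. Growth takes place only in states with at least two vertices. In such a state the image of $W$ also has at least two vertices, because $W$ is not contained in a part. Each active vertex of the image therefore meets at least two edge ends of the walk. It accounts for a decrease of exactly $2\delta$ in $\pi(W)$ and at least $2\delta$ in $\ell(W)$.

The quantity starts at $\lambda p(W)-c(W)$ and is at most $\rho$ at the end. □

## 6. Setting $\lambda$

A connected or empty subgraph of a state in a run is *cheap* if its lift all the way to $G$ costs at most $B$. Otherwise it is *expensive*. A subgraph that contains an expensive one is expensive. A run is called cheap or expensive according to its output.

**Lemma 2.** *In polynomial time we can find either a tree of cost at most $B$ and weight $p(V)$, or a value $\lambda\ge0$ together with a cheap run and an expensive run from $G_\lambda$.*

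*Proof.* At $\lambda=0$, deactivating every vertex gives a cheap run. Now take any run at $\lambda=2c(E)+1$. Each growth step removes at least $\delta$ from the total length, so the values $\delta$ sum to at most $c(E)$. The image of a vertex of positive weight therefore keeps positive potential and stays active throughout. Hence the output contains every such vertex. If the output is cheap, we are done.

Otherwise, use bisection to maintain values $\lambda_l<\lambda_r$ with a cheap run at $\lambda_l$ and an expensive run at $\lambda_r$. Any run may be used at a midpoint. Stop when $\lambda_r-\lambda_l<1/N^2$, where $N=6^{4n}U$ and $U\ge1$ is an integer bounding all costs and weights.

For each of the two runs, record its operations and, for each growth step, a term that attains the minimum $\delta$. Replay this record with $\lambda$ as a variable, always taking $\delta$ to be the recorded term. All lengths and potentials become affine functions of $\lambda$. Call $\lambda\ge0$ *valid* for the record if all these functions are nonnegative at $\lambda$, and those required to vanish for a contraction or deactivation do so. At a valid $\lambda$, omitting the growth steps with $\delta=0$ gives a run from $G_\lambda$ with the same output.

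The valid values form a closed interval that we can compute. Each operation at most triples the largest absolute value of a coefficient and at most doubles the common denominator. Multiplying by $2^{4n}$ thus makes all coefficients integers of absolute value at most $N$. In particular, all numbers have polynomial size, and the finite endpoints of the interval have denominators at most $N$.

If the two intervals were disjoint, the gap between them would be at least $1/N^2$. This is impossible, since they contain $\lambda_l$ and $\lambda_r$ respectively. Take the least $\lambda$ that belongs to both. □

These two runs may break many ties differently. The next lemma reduces their difference to a single tie. We write $T+e$ for $T$ together with the edge $e$ and its ends.

**Lemma 3.** *Given a cheap run and an expensive run from $G_\lambda$, we can find in polynomial time such a pair that agrees up to some state, in which the tree $T$ of the cheap run and the tree $T'$ of the expensive run satisfy one of the following:*

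*(a) $T$ is empty and $T'$ is a single active vertex;*

*(b) $T'\subseteq T+e$ for an edge $e\notin T$ of length zero with an end in $T$.*

*Proof.* Let $R$ be the cheap run and $R'$ the expensive one. Let $I$ be the state reached by their longest common prefix. Their trees in $I$ satisfy $T'\not\subseteq T$. If $I$ is final, it must therefore be a single active vertex, and (a) holds.

Otherwise, $R$ and $R'$ continue with different operations $\alpha$ and $\beta$. We give two sequences of operations from $I$, one starting with $\alpha$ and one with $\beta$, that end in the same state. We also compare the two lifts to $I$ of any pruned tree $K$ in that state.

1. *The operations contract parallel edges $e$ and $f$.* They already lead to the same state. The lifts have the same vertices, and they differ at most by exchanging $e$ and $f$.

2. *One operation contracts $e=xy$ and the other deactivates $x$.* After the deactivation, contract $e$. After the contraction, deactivate the new vertex if $y$ was inactive. The resulting states agree. The lifts differ at most in that one has an extra leaf $x$, attached by $e$.

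3. *In all other cases, use $\alpha\beta$ and $\beta\alpha$.* The states agree, and so do the lifts. This is immediate for contractions and deactivations that involve disjoint sets of vertices. For contractions of $xy$ and $yw$ with $x\ne w$, either order replaces the merged vertex, if it lies in $K$, by the smallest subpath of $x,y,w$ containing those of the three vertices that are active or meet an edge of $K$. Finally, if one operation is growth, then $\delta>0$ forces the other to contract an edge between two inactive vertices. That contraction affects none of the terms defining $\delta$.

Precede both sequences by the common prefix, and complete them in the same way to runs $R_\alpha$ and $R_\beta$. If $R_\alpha$ is expensive, repeat the argument with the pair $(R,R_\alpha)$. Otherwise, if $R_\beta$ is cheap, repeat it with $(R_\beta,R')$. Each repetition lengthens the common prefix, so there are at most $4n$ of them.

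In the remaining case, $R_\alpha$ is cheap and $R_\beta$ is expensive. Their trees in $I$ are the two lifts of one pruned tree $K$, and the second is not contained in the first. Hence case 1 or case 2 applies, and (b) holds. □

## 7. Constructing a Tree

The single edge or vertex found in Lemma 3 may lift to a large piece of $G$. As we lift, we keep track of the one edge at which the budget is exceeded.

**Definition 3.** An *extension* in a state is a pair $(T,H)$ of one of two kinds.

- $T$ is empty and $H$ is a single active vertex.
- $T$ is a nonempty tree and $H=T+e$ for an edge $e\notin T$. One end of $e$, its *tail*, lies in $T$. The other end, its *head*, may or may not lie in $T$. Every inactive vertex of $T$ has degree at least 2 in $T$, when $e$ is also counted at its tail.

The *margin* of the extension is $\pi(T)-\ell(H)$.

**Lemma 4.** *Let $(T,H)$ be an extension in the state after an operation, and let $\hat T$ and $\hat H$ be the lifts of $T$ and $H$. Either $(\hat T,\hat H)$ is an extension, or there is a tree $M$ such that $(\hat T,M)$ and $(M,\hat H)$ are both extensions. Each of these extensions has margin at least that of $(T,H)$.*

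*Proof.* Undoing a deactivation only removes a degree requirement.

Consider a growth step. If $T$ is empty, the margin stays zero. Otherwise, let $T$ have $k$ active and $j$ inactive vertices. Then $H$ has $k+j$ edges, and at least $2j$ of their ends are at inactive vertices. At most $2k$ ends are therefore at active vertices. Undoing the step adds $2k\delta$ to $\pi(T)$ and at most $2k\delta$ to $\ell(H)$.

It remains to consider the contraction of $f=xy$ into $z$. Here $\pi(\hat T)=\pi(T)$ and $\ell(\hat H)=\ell(H)$. The claim about margins follows for any $M$ with $\hat T\subseteq M\subseteq\hat H$, so we need only check Definition 3.

If $T$ is empty, then $\hat H$ is either one active vertex or the edge $f$ with both ends active. In the latter case take $M=\{x\}$.

Now let $H=T+e$. Each vertex of $T$ is active or has an edge in $T$, so $\hat T$ is a nonempty tree. By $(*)$, its inactive vertices have degree at least 2, with one possible exception: a leaf that is the sole representative in $\hat T$ of the tail of $e$.

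If $f\in\hat T$ or $f\notin\hat H$, then $\hat H=\hat T+e$ and the tail of $e$ lies in $\hat T$. The exceptional leaf, if there is one, is that tail. So $(\hat T,\hat H)$ is an extension.

Otherwise $f$ lies in $\hat H$ but not in $\hat T$, which forces $z$ to be an end of $e$. Name $x$ and $y$ so that $e$ meets $y$. Then $y\notin\hat T$. This is clear if $z\notin T$. If $z\in T$, then $\hat T$ retains exactly one of $x,y$, and the other enters $\hat H$ only because it meets $e$. There are two cases.

- *$z$ is the tail of $e$.* Then $x\in\hat T$. First add $f$ with tail $x$ to obtain $M$, and then add $e$ with tail $y$.
- *$z$ is the head of $e$.* First add $e$ with its original tail to obtain $M$, and then add $f$ with tail $y$.

In both cases, the first edge is attached at the exceptional leaf of $\hat T$, if there is one, and it creates the new leaf $y$. Thus $M$ is a tree whose only possible inactive leaf is $y$, and $y$ is the tail of the second edge. Both pairs are extensions. □

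*Proof of Theorem 2.* Apply Lemma 2. Unless it gives a tree of weight $p(V)$, apply Lemma 3, and let $\rho$ be the residue of the resulting cheap run. Put $H=T'$ in case (a) and $H=T+e$ in case (b). By Lemma 1, $(T,H)$ is an extension with margin $\pi(T)-\ell(T)\ge\rho$. Moreover, $T$ is cheap and $H$ is expensive.

Undo the operations of the common prefix one at a time. At each step, Lemma 4 gives one extension, or two consecutive extensions, leading from a cheap subgraph to an expensive one. Keep an extension whose first member is cheap and whose second is expensive.

We arrive at an extension $(T,H)$ in $G_\lambda$ with $c(T)\le B<c(H)$ and margin at least $\rho$. Therefore
$$\lambda p(T)\ge c(H)+\rho>B+\rho. \qquad\square$$

## 8. Extensions

**Quotas.** Sections 6 and 7 use only three facts about cheapness to reach the last extension: it can be tested efficiently, it passes to subgraphs, and it holds for the empty graph. Changing its definition gives Garg's theorem [6].

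**Theorem 4.** *Given $0<Q\le p(V)$, we can find in polynomial time a tree of weight at least $Q$ that costs no more than any tour of weight at least $Q$.*

*Proof.* The case $n=1$ is trivial. Otherwise, call a subgraph cheap if its lift to $G$ has weight less than $Q$. The run at $\lambda=2c(E)+1$ is now expensive. We obtain a run with residue $\rho$ and an extension $(T,H)$ in $G_\lambda$ with $p(T)<Q\le p(H)$ and margin at least $\rho$. Since $H$ has a vertex outside $T$, it is a tree.

Let $W$ be a tour of weight at least $Q$ that is not contained in a part. By Theorem 1,
$$c(H)\le\lambda p(T)-\rho\le\lambda p(W)-\rho\le c(W).$$
Recurse on the parts of weight at least $Q$, and return the least costly tree found. □

With unit weights, this gives 2-approximations for unrooted $k$-MST and $k$-TSP, by the doubling argument of Section 2.

**Roots.** The failure of the rooted algorithm of [12] was established in [13]. We include an example, in the notation of [12], so that the reader can check it directly.

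Let $m\ge2$ and $D=2$. Take a clique $A$ on $m$ vertices with edge costs $0$, and a clique $Z$ on $3m$ vertices with edge costs $\varepsilon=1/(3m)$. Join a root $r$ to every other vertex at cost $1$. All weights are $1$. A feasible rooted tour visits the $m+1$ vertices of $A\cup\{r\}$.

In their subroutine, the component $Z$ reaches the root while still active whenever
$$\lambda_1<\lambda^*:=\frac{3m+1}{2+(3m-1)\varepsilon},$$
and the pruned tree then costs at least $D/2$. On its own, $A$ reaches the root only if $\lambda_1\le (m+1)/2$, which is less than $\lambda^*$. So the threshold is $\lambda^*$, and at that value $A$ never joins the root's component. The constructed tour and all recursive calls are therefore confined to $Z\cup\{r\}$. A feasible rooted tour there has at most two vertices, so the ratio is at least $(m+1)/2$.

## 9. Conclusion and Future Work

The unrooted guarantee rests on two counts. A closed walk with at least two vertices, $k$ of them active, has at least $2k$ edge ends at active vertices. An extension of a tree with $k$ active vertices has at most $2k$. The rest of the proof locates an extension that straddles the budget.

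The proof also shows where a root causes trouble. Keeping a root active after its potential is exhausted can make the residue negative, and then the inequality $2B+\rho\le2(B+\rho)$ fails. We do not know whether (P) can be solved in polynomial time when both $T$ and $W$ must contain a given vertex. Such an algorithm would give the factor 2 for rooted tours and rooted trees at once.
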